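# When Can Confounded and Selection Biased Offline Data Bound Bandit Rewards? A Complete Graphical Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline data with hidden confounding and sample selection can assist a bandit agent by bounding the mean reward of each arm. Existing procedures fall back on the interval $[0,1]$ in many causal graphs, without telling whether anything better exists. We answer this question with a graphical test. When the test succeeds, a closed-form bound holds for every offline distribution that is positive up to structural zeros, whatever the unknown selection rate. When it fails and the arm is one categorical variable, a single such distribution is compatible with every mean reward in $(0,1)$. In that setting the test is necessary and sufficient, and it runs in linear time. It allows contexts and hidden causes of selection. For several arm variables we prove completeness within a class of bounds, and show that the unrestricted question is NP-hard under strict positivity. Finally, we show that the obstruction found by the test can force the full Lai–Robbins regret despite unlimited offline data.

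## 1 Introduction

Logged interactions usually suffer from two biases. The logging policy may have used information that was never recorded, and only some interactions may have entered the log. Mean rewards are then rarely identifiable. An interval around each mean can still be useful, because an arm with a low upper bound needs little exploration (Zhang and Bareinboim 2017).

Under confounding alone, such an interval always exists: $P(x,y)\le P(y\mid do(x))$ (Robins 1989; Manski 1990). Selection removes this guarantee, since the log may describe an arbitrarily small part of the population. Huang and Wu (2024) studied bandits under both biases and derived bounds from c-component factorization and from substitute interventions. Their RC* procedure assigns $[0,1]$ to every c-factor that it cannot recover, and they leave the improvement of this step open. This raises a basic question. *For which causal graphs do the biased data bound the mean reward at all?*

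Conditional independence does not decide the matter. We will see graphs that admit bounds although no set of variables separates the reward from the selection node. In other graphs, two confounding paths are harmless separately and destroy every bound together.

This paper makes three contributions. 1) We give a graphical test and a closed-form causal bound that is valid whenever the test succeeds (Theorem 1). 2) We prove that the test is complete when the arm is one categorical variable (Theorem 2). This yields a dichotomy: either the smallest cell probability of the log always bounds the mean reward away from 0 and 1, or a uniform log leaves it unconstrained. Theorems 3 and 4 treat several arm variables. 3) We show that the obstruction can make the log useless to every bandit algorithm, including those that do not rely on intervals (Theorem 5).

## 2 Background

We use structural causal models (Pearl 2009). A causal graph $\mathcal G$ is an acyclic graph with directed and bi-directed edges on $\mathbf V\cup\{S\}$. The recorded variables $\mathbf V$ have finite domains. The binary selection node $S$ has no children. Each node $v$, including $S$, is a function $f_v$ of its parents and of hidden variables $U_v$. The individual hidden variables are mutually independent and have unrestricted domains. Two nodes may share one only if a bi-directed edge joins them. Every node counts as its own ancestor.

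**C-components and c-factors.** The *c-components* of an induced subgraph $\mathcal G_F$ are its connected components under bi-directed edges. Two node sets *touch* if they intersect or a bi-directed edge joins them. A *record* $r$ is a value of $\mathbf V$, which we extend by $r_S=1$. The c-factor of a node set $F$ is

$$Q[F](r)=P\big(f_v(r_{Pa(v)},U_v)=r_v\text{ for all }v\in F\big).$$

The following facts are standard (Tian and Pearl 2002).

- **(Q1)** If $F\subseteq F'$, then $Q[F]\ge Q[F']$.
- **(Q2)** If $F$ and $F'$ do not touch, then $Q[F\cup F']=Q[F]\,Q[F']$.
- **(Q3)** If $R\subseteq\mathbf V\setminus F$ has no child in $F$, then $\sum_{r_R}Q[F\cup R]=Q[F]$.
- **(Q4)** If $F$ contains the parents of its nodes, then $Q[F]=P(r_F)$. If the parents outside $F$ lie in a set $\mathbf X$ disjoint from $F$, then $Q[F]=P(r_F\mid do(r_{\mathbf X}))$.

The first holds by inclusion of events and the second by independence. The last two hold because the equations have a unique solution once the hidden variables are fixed.

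**Sample selection bias.** The offline distribution, which we call the *log*, is $p(r)=P(r\mid S=1)$. The selection rate $P(S=1)>0$ is unknown.

## 3 Related Works

**Causal inference under confounding and selection biases.** Exact recovery of causal effects is studied by Bareinboim and Tian (2015) and Correa, Tian, and Bareinboim (2019). Recent work treats identification from ancestral graphs (Chen and Mooij 2026) and under distributional restrictions (Qiu et al. 2026). Analytic bounds under selection use sensitivity parameters (Smith and VanderWeele 2019), a known selection rate (Zetterstrom and Waernbaum 2022), or particular sampling designs (Gabriel, Sachs, and Sjölander 2022). Zaffalon et al. (2022) and Duarte et al. (2024) compute bounds numerically for a given instance. Bellot (2026) characterizes, in a class of graphs, when sharp bounds are given by a linear program. We know of no earlier necessary and sufficient graphical condition for informative bounds on a population effect under both biases.

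Our proofs use several earlier ideas. Bounding one c-factor by a larger one appears in Zhang and Bareinboim (2020) and Bellot (2024), and Evans (2012) derives inequalities by deleting nodes. Parity constructions along bi-directed trees come from Shpitser and Pearl (2006) and Evans (2021). Our argument compares two unrecoverable c-factors so that the unknown selection mechanism cancels. Our constructions must also move the effect across all of $(0,1)$ while the log stays fixed.

**Offline data in bandit learning.** Zhang and Bareinboim (2017) introduced the truncation of confidence bounds by causal bounds. Huang and Wu (2024), the closest work to ours, carried this approach to compound biases. They give ways to obtain bounds but no converse.

## 4 Algorithm Framework

The recorded variables consist of arm variables $\mathbf X$, a binary reward $Y$, and *covariates* $\mathbf W$. Covariates may precede or follow the arm. The context $\mathbf C\subseteq\mathbf W$ contains no descendant of $\mathbf X$ and may be empty. For a context of positive probability, the target is

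$$u_{\mathbf x,\mathbf c}=P(Y=1\mid do(\mathbf x),\mathbf c).$$

A node $v$ *feeds* a node $v'$ if there is a directed path from $v$ to $v'$ whose interior nodes are all covariates. We assume that every arm variable feeds $Y$, since intervening on any other has no effect on the target.

Logs often contain derived features, whose values are restricted by other entries. We state positivity so as to allow them.

**Definition 1 (Positive log).** A *support rule* gives each covariate a nonempty set of allowed values for each value of its parents. Its equation produces only allowed values. A record is *allowed* if all its covariate values are allowed. Arms and rewards are never restricted. A log is *positive* if it gives positive probability to every allowed record, and $\delta(p)$ denotes the smallest such probability.

If the rule excludes nothing, this is strict positivity. The *identified set* of $p$ consists of the values of $u_{\mathbf x,\mathbf c}$ in all models with the given graph, support rule and log.

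The offline phase runs a test on $\mathcal G$ and, if it succeeds, computes an interval for each arm. The online phase uses these intervals to limit exploration. **All proofs are in the Appendix.**

## 5 Deciding the Existence of Causal Bounds

We use four node sets:

- $A$ is the set of ancestors of $S$.
- $D$ is the set of ancestors of $\{Y\}\cup\mathbf C$ after $\mathbf X$ is deleted from $\mathcal G$.
- $\Delta$ is the c-component of $Y$ in $\mathcal G_D$.
- $E$ is the set of ancestors of $\Delta$ in $\mathcal G_D$.

Suppose $Y\notin A$. For $K\subseteq A\cap(\mathbf X\cup\{S\})$, let

$$H(K)=K\ \cup\ \{\text{covariates that feed a node of }K\}\ \cup\ (E\cap A).$$

**Definition 2 (Leak).** A nonempty set $K\subseteq A\cap(\mathbf X\cup\{S\})$ is a *leak* if, for every $k\in K$, the c-component of $k$ in $\mathcal G_{H(K)}$ touches $\Delta$.

A leak allows the log to contain an arm only when the reward mechanism is in a rare hidden state.

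### Bounding via C-factor Cancellation

For $y\in\{0,1\}$ define

$$L_y=\min_r\ p\big(r_{E\cup\mathbf X}\mid r_{A\setminus\{S\}}\big).\tag{1}$$

The minimum is over allowed records with $r_{\mathbf X}=\mathbf x$ and $r_Y=y$ that agree with $\mathbf c$ on $\mathbf C\cap E$.

> **Algorithm 1: Bounding by Cancellation**
>
> **Input:** graph $\mathcal G$, log $p$, arm $\mathbf x$, context $\mathbf c$.
>
> 1. Compute $A,D,\Delta,E$. If $Y\in A$, return FAIL.
> 2. Set $K\leftarrow A\cap(\mathbf X\cup\{S\})$.
> 3. While the c-component of some $k\in K$ in $\mathcal G_{H(K)}$ does not touch $\Delta$, remove $k$ from $K$.
> 4. If $K\ne\emptyset$, return FAIL. Otherwise return $[L_1,\,1-L_0]$.

Since $H$ is monotone, no member of a leak is ever removed. A nonempty final $K$ is itself a leak. Hence the algorithm fails exactly when $Y\in A$ or a leak exists. The graphical test takes time $O(|\mathbf X|\cdot|\mathcal G|)$, where $|\mathcal G|$ counts nodes and edges.

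**Theorem 1 (Causal Bound from Cancellation).** *If Algorithm 1 succeeds, every model with a positive log $p$ satisfies*

$$\delta(p)\ \le\ L_1\ \le\ u_{\mathbf x,\mathbf c}\ \le\ 1-L_0\ \le\ 1-\delta(p).$$

The bound needs neither the selection rate nor the population distribution of the context. We do not claim that it is sharp for every log.

The table illustrates the test. Each graph contains $X\to Y$ and has no context.

| | Other edges | Outcome |
|---|---|---|
| (a) | $Y\leftrightarrow X\leftrightarrow S$ | $L_y=p(x,y)$ |
| (b) | $Y\leftrightarrow X\to S$ | leak $\{X\}$ |
| (c) | $Y\leftrightarrow W\leftrightarrow S$, $\;W\to X\to S$ | $L_y=\min_w p(y\mid x,w)$ |
| (d) | those of (c), and $W\to S$ | leak $\{S\}$ |
| (e) | $Y\leftrightarrow W_1\leftrightarrow W_2\leftrightarrow S$, $\;W_1\to S$, $\;W_2\to Y$ | $L_y=\min_{w_1,w_2}p(x,w_2,y\mid w_1)$ |
| (f) | $Y\leftrightarrow W_1\leftrightarrow S$, $\;Y\leftrightarrow W_2\leftrightarrow X$, $\;W_1\to X\to S$, $\;W_2\to S$ | leak $\{X,S\}$ |

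In (a), (c) and (e), the reward shares a c-component with $S$, and RC* returns $[0,1]$ for $Q[Y]$. No conditioning set separates $Y$ from $S$ in these graphs. In (f), deleting either bi-directed edge at $Y$ makes the test succeed.

### Completeness

Our main result shows that the test misses nothing when the arm is one categorical variable.

**Theorem 2 (Completeness).** *Suppose $\mathbf X=\{X\}$ and Algorithm 1 fails. Then there are finite domains, a support rule, an arm $x$ and a context $\mathbf c$ for which the identified set of the uniform log on allowed records contains $(0,1)$. The models attaining these values can all be chosen with the same population distribution of $\mathbf C$.*

**Corollary (Dichotomy).** *For one arm variable, the following are equivalent. Statements 2 and 3 range over all domains, support rules, positive logs, arms and contexts.*

1. *$Y$ is not an ancestor of $S$, and $\mathcal G$ has no leak.*
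2. *The sharp bounds on $u_{x,\mathbf c}$ are never $[0,1]$.*
3. *The identified set always lies in $[\delta(p),1-\delta(p)]$.*

The only structural zeros used in Theorem 2 say that a coordinate of a covariate repeats a coordinate of a parent. They cannot be dropped in general. For $X\to Y\to W\to S$, a strictly positive log gives the lower bound $\min_w p(x,y\mid w)$, whereas a covariate $W$ that repeats $Y$ can leave no bound.

### Several Arm Variables

Equation (1) uses the log only through its conditional distribution given the recorded ancestors of $S$. Among all bounds with this property, the test is complete for any number of arm variables.

**Theorem 3.** *Suppose Algorithm 1 fails. Then, for some domains, support rule, arm and context, there are models with positive logs that share one conditional distribution $p(\cdot\mid r_{A\setminus\{S\}})$ and whose mean rewards take every value in $(0,1)$.*

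If we allow several arm variables and also require strict positivity, no efficient complete test exists unless P = NP.

**Theorem 4 (Hardness).** *Consider binary variables with no structural zeros, no context and no bi-directed edge at $S$. It is NP-hard to distinguish between the following two cases:*

1. *Every positive log $p$ has its identified set inside $[\delta(p),1-\delta(p)]$.*
2. *The identified set of the uniform log contains $(0,1)$.*

## 6 Online Bandit Learning with Biased Logs

Consider a non-contextual bandit whose arms are $m$ values of $X$, with means $\mu_1,\dots,\mu_m$ and maximum $\mu^*$. The agent knows $\mathcal G$ and the log exactly, and observes all of $\mathbf V$ after each pull. Let $R(T)$ be its expected regret after $T$ rounds.

When the test succeeds, the intervals of Theorem 1 can be passed to the truncated UCB algorithms of Zhang and Bareinboim (2017) or Huang and Wu (2024). By their analyses, an arm whose upper bound is below $\mu^*$ contributes no $\log T$ term.

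A failed test does not by itself make the log useless. In $X\to Y\to S$ the sharp intervals are $[0,1]$, but odds ratios are recoverable (Bareinboim and Pearl 2012), and they rank the arms. A leak can remove such indirect benefits too.

Call a policy *consistent* for $p$ if $R(T)=o(T^\beta)$ for every $\beta>0$ in every model with log $p$. Write $\mathrm{kl}$ for the Bernoulli relative entropy.

**Theorem 5 (Regret under a Leak).** *Suppose $\mathbf X=\{X\}$, $\mathbf C=\emptyset$, $Y\notin A$, and $\mathcal G$ has a leak. For every $m$ there are domains, a support rule and $m$ arms with the following property. For all $\mu\in(0,1)^m$ and $\eta>0$, some model with the uniform log has these means, and in it every consistent policy satisfies*

$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ \ge\ (1-\eta)\sum_{i:\,\mu_i<\mu^*}\frac{\mu^*-\mu_i}{\mathrm{kl}(\mu_i,\mu^*)}.$$

The sum is the optimal constant for an agent with no offline data (Lai and Robbins 1985).

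## 7 Conclusion

We characterized the causal graphs in which every positive log bounds the mean reward of a categorical arm under confounding and selection. The characterization gives a linear-time test, a closed-form bound, and a regret lower bound for graphs with a leak. We leave open the exact criterion for one arm variable under strict positivity, and for several arm variables when a bound may use the entire log.

# Appendix

## A Proof of Theorem 1

Our assumptions imply that $Y$ is not an ancestor of $\mathbf X\cup\mathbf C$, so $Y$ has no child in $D$. Fix $y$, put $L=L_y$, and let $\mathcal R$ be the set of records in (1). Each conditional probability in (1) is at least $p(r)$, so $L\ge\delta(p)$. By (Q1) and positivity, $Q[F](r)\ge P(r,S=1)>0$ for every $F$ and every $r\in\mathcal R$.

We show that every set $K$ visited by the algorithm satisfies

$$Q[H(K)\cup\Delta](r)\ \ge\ L\,Q[H(K)](r)\qquad\text{for all }r\in\mathcal R.\tag{2}$$

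**Initial step.** Since $Y\notin A$, every covariate in $A$ feeds $S$ or an arm variable in $A$. Hence $H(K)=A$ initially. The parents of $A\cup\Delta$ lie in $A\cup E\cup\mathbf X$. If all nodes of the latter set take their values in $r$, the equations defining $Q[A\cup\Delta](r)$ hold. Therefore

$$Q[A\cup\Delta](r)\ge P(r_{A\cup E\cup\mathbf X})=p(r_{E\cup\mathbf X}\mid r_{A\setminus\{S\}})\,P(r_A)\ge L\,Q[A](r).$$

**Removal step.** Suppose $k$ is removed. Write $H=H(K)$ and $H'=H(K\setminus\{k\})$, and let $\Sigma$ be the c-component of $k$ in $\mathcal G_H$. It touches neither $\Delta$ nor $H\setminus\Sigma$. By (Q2), $Q[\Sigma]$ is a factor of both sides of (2). Dividing by it and multiplying by $Q[\Sigma\setminus\{k\}]$ gives

$$Q[H'\cup R\cup\Delta]\ \ge\ L\,Q[H'\cup R]\quad\text{on }\mathcal R,\qquad R:=H\setminus(H'\cup\{k\}).\tag{3}$$

The set $R$ consists of covariates in $A\setminus E$, and it has no child in $H'\cup E$. Indeed, a covariate with a child in $E$ belongs to $E$, and one with a child in $H'\setminus E$ feeds $K\setminus\{k\}$.

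Fix $r\in\mathcal R$. We claim that (3) remains true when $r_R$ is replaced by any value. This is immediate if the right side becomes zero. Otherwise the new values on $R$ are allowed given their parents, which lie in $H\cup\mathbf X$. Keep $r$ on $H'\cup E\cup\mathbf X$. The covariates in this set have all their parents in it, so their values remain allowed. Give the remaining covariates allowed values in topological order. The result belongs to $\mathcal R$, and neither side of (3) depends on these last choices. This proves the claim.

Summing (3) over $r_R$ and applying (Q3) gives (2) for $K\setminus\{k\}$.

**Final step.** For $K=\emptyset$ we have $H(K)=E\cap A\subseteq D$. The set $(E\cap A)\setminus\Delta$ does not touch $\Delta$, so its c-factor cancels from (2). Since $Y\notin A$, (Q1) then gives

$$Q[\Delta]\ge L\,Q[\Delta\cap A]\ge L\,Q[\Delta\setminus\{Y\}].$$

Multiplying by $Q[D\setminus\Delta]$ yields $Q[D]\ge L\,Q[D\setminus\{Y\}]$ on $\mathcal R$. Every value of $D\setminus\{Y\}$ with context $\mathbf c$ and positive probability under $do(\mathbf x)$ extends to a record in $\mathcal R$. Summing over these values and using (Q4), we obtain

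$$P(y,\mathbf c\mid do(\mathbf x))\ge L\,P(\mathbf c\mid do(\mathbf x)).$$

The cases $y=1$ and $y=0$ give the two bounds. ∎

## B Notations and a Lemma for the Constructions

Variables will be tuples of coordinates, and a covariate with no coordinate is constant. Bits are added modulo 2. All newly introduced hidden variables are independent.

**Sending.** If $v$ feeds $v'$, we can *send* a coordinate of $v$ to $v'$. Choose a path from $v$ to $v'$ through covariates, and give each interior node a new coordinate that repeats that of its predecessor. Repetitions are the only structural zeros. All other coordinates are *free*, and allowed records correspond bijectively to values of the free coordinates.

**Shares.** Let $F$ be connected by bi-directed edges. Choose a spanning tree, put a hidden bit on each edge, and give each node $v$ an offset bit $o_v$. The *share* of $v$ is $o_v$ plus the bits on its incident tree edges. The shares sum to $\sum_v o_v$. For fixed offsets, removing leaves one at a time shows that the edge bits correspond bijectively to the share vectors with this sum. If the edge bits are fair, any $|F|-1$ shares are therefore independent fair bits, independent of the offsets.

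**Flags.** If $F$ touches $\Delta$, a node of $F$ and a node of $\Delta$ can read a common hidden bit, which we call a *flag*. It lies on a bi-directed edge or is private to a common node. *Sharing the flag over $F$* means using it as the offset of its reader in $F$, with all other offsets zero.

Suppose $Y\notin A$. A *selection layer* specifies $\mathbf X$, $S$ and some covariate coordinates without using $Y$, and it sends $\mathbf X$ to $Y$. It also gives each node of $\Delta$ an *alarm*, an event determined by that node's parents and hidden variables. We require that $S=1$ implies at least one alarm.

**Lemma 1.** *Given a selection layer and numbers $\theta_{\mathbf x}\in[0,1]$, one can define $Y$ and further covariate coordinates so that the following hold.*

1. *The new free covariate coordinates are independent fair bits, independent of the selection layer.*
2. *Given $S=1$, these coordinates and $Y$ are independent fair bits, independent of the selection layer.*
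3. *Suppose the all-zero context $\mathbf c$ has positive probability, and let $\rho$ be the probability of an alarm under $do(\mathbf x)$ given $\mathbf c$. Then $u_{\mathbf x,\mathbf c}=(1-\rho)\theta_{\mathbf x}+\rho/2$.*

*Proof.* Form shares $e_v$ over $\Delta$ with fair edge bits. The offset $o_v$ is a private fair bit if the alarm of $v$ occurs, and zero otherwise. Each $v\ne Y$ records $e_v$. This proves (1).

If $v$ feeds $Y$, send $e_v$ to $Y$. Let $\Delta'$ contain the other nodes of $\Delta\setminus\{Y\}$. Each of them is a context variable or feeds one, so we can store its share in the context. Let $Y$ privately draw $t\sim\mathrm{Ber}(\theta_{\mathbf X})$ and set

$$Y=t+\sum_{v\in\Delta\setminus\Delta'}e_v=t+\sum_{v\in\Delta}o_v+\sum_{v\in\Delta'}e_v.$$

Condition on the selection layer. If an alarm occurs, $\sum_v o_v$ is fair and independent of $t$ and of the recorded shares. This proves (2). Given $\mathbf c$, the last sum vanishes, so $Y=t$ when there is no alarm. This proves (3). ∎

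It therefore suffices to build selection layers, indexed by $\varepsilon$, that have the required logs and satisfy $\rho\to0$ as $\varepsilon\to0$. Varying $\theta_{\mathbf x}$ then gives every mean in $[\rho/2,\,1-\rho/2]$ without changing the log.

## C Proof of Theorem 2

**Case 1: $Y\in A$.** Then $Y$ feeds $S$. Let the arm be a fair bit and let $Y\sim\mathrm{Ber}(\theta)$ independently, with $\theta\in(0,1)$. Send $Y$ to $S$. Select with probability $1-\theta$ if $Y=1$, and with probability $\theta$ if $Y=0$. The log is uniform, the context is constant, and the mean reward is $\theta$.

In the remaining cases $Y\notin A$ and there is a leak $K$. We let $X=(\xi,i)$, where $i\in\{1,\dots,m\}$ is a private uniform index and $m\ge2$ is arbitrary. We send $X$ to $Y$, and also to $S$ if $X\in A$. The target arms are those with $\xi=0$, and $\mathbf c$ is the all-zero context.

**Case 2: $K=\{X,S\}$.** Here $H(K)=A$. The c-components of $X$ and $S$ in $\mathcal G_A$ may coincide, and each touches $\Delta$. Over each distinct component, share a $\mathrm{Ber}(\varepsilon)$ flag using fair edge bits. A flag equal to 1 raises an alarm at its reader in $\Delta$.

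Each covariate $v$ in these components records its share $s_v$. It sends the share to $X$ if it feeds $X$. Otherwise it feeds $S$ and sends the share there. Define

$$\xi=s_X+\sum_{v\text{ sending to }X}s_v,\qquad S=s_S+\xi+\sum_{v\text{ sending to }S}s_v.$$

Then $S$ is the sum of the flags, so selection implies an alarm.

Given $S=1$, all shares other than $s_S$ are independent fair bits. For one component this is the property of shares stated above. For two components, the flag pairs $(1,0)$ and $(0,1)$ are equally likely. The component of $X$ thus has a fair total, so all its shares are independent and fair. In the other component, the shares other than $s_S$ are independent and fair whatever the flag.

Hence $\xi$ and the recorded shares are uniform in the log. In the population, the recorded shares are uniform and independent of the flags. So the law of $\mathbf C$ is fixed and $\rho\le2\varepsilon$. Lemma 1 completes this case.

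**Case 3: $K=\{k\}$, with $k=X$ or $k=S$.** Choose a shortest path

$$k=z_0\leftrightarrow z_1\leftrightarrow\dots\leftrightarrow z_n\leftrightarrow z_{n+1}\in\Delta$$

with $z_1,\dots,z_n\in H(K)$, where $n=0$ is possible. The interior nodes are covariates outside $\Delta$. Let $J$ be the set of indices of interior nodes that do not feed $k$. For $j\in J$ we have $z_j\in E\cap A$. Thus $z_j$ feeds a node of $\Delta$, and it also feeds the node $k'$ of $\{X,S\}$ other than $k$. In particular, $J\neq\emptyset$ implies $X\in A$.

The node $k$ cannot read the nodes indexed by $J$. We will have it test a guess of their values, and let $k'$ correct the resulting imbalance in the log.

*Channels.* Put $N=2^{|J|}+1$ and fix a bijection $\ell$ from $\{0,1\}^J$ to $\mathbb Z_N\setminus\{0\}$. For each $j\in J\cup\{n+1\}$ and $0\le h<j$, place a hidden variable $u^j_h\in\mathbb Z_N$ on the edge $z_h\leftrightarrow z_{h+1}$. For $h<j-1$ it is uniform. The last one, $\phi_j:=u^j_{j-1}$, takes each nonzero value with probability $\varepsilon_j$ and is zero otherwise.

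For $1\le h<j$, node $z_h$ computes $s^j_h=u^j_{h-1}-u^j_h$. These differences are independent and uniform, and they are independent of all the $\phi_j$.

If $h\notin J$, then $z_h$ records its differences and sends them to $k$. If $h\in J$, its differences are *unrecorded*, and it records one bit $b_h$ instead:

- If $\phi_h=0$, then $b_h=0$.
- If $\phi_h=\ell(a)$, then $b_h=a_h$ when all differences of $z_h$ vanish, and $b_h=1-a_h$ otherwise.

Send $b_h$ to $k'$ and to a node of $\Delta$. Node $k$ can compute

$$g_j=u^j_0-\sum_{1\le h<j,\ h\notin J}s^j_h=\phi_j+\sum_{h<j,\ h\in J}s^j_h.$$

For $a\in\{0,1\}^J$, let $\mathrm{Pass}(a)$ be the event that $g_j=\ell(a)$ for all $j\in J\cup\{n+1\}$. Let $\pi_a(b)$ be the joint probability of $\mathrm{Pass}(a)$ and the bit pattern $b$. The pattern and these events depend only on the $\phi_j$ and the unrecorded differences. They are therefore independent of the recorded differences.

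Set $\varepsilon_{n+1}=\varepsilon$. For $j\in J$, set $\varepsilon_j=1/N$ if $b_j$ is stored in a context variable, and $\varepsilon_j=\varepsilon$ otherwise. Let $\gamma=N^{-q}\prod_{j\in J}\varepsilon_j$, where $q$ is the number of unrecorded differences. We claim that, for small $\varepsilon$,

$$\pi_a(a)=\gamma\varepsilon,\qquad \pi_a(b)\ge\gamma/2\quad\text{for }b\ne a.\tag{4}$$

Suppose $\mathrm{Pass}(a)$ holds and $b=a$. Take $j\in J$ in increasing order. If all earlier unrecorded differences vanish, then $\phi_j=g_j=\ell(a)$, and $b_j=a_j$ forces the differences of $z_j$ to vanish too. At the end, $\phi_{n+1}=g_{n+1}=\ell(a)$. Conversely, these values give $\mathrm{Pass}(a)$ and $b=a$. This proves the equality in (4).

If $b\ne a$, then $N\ge3$. Every nonzero element of $\mathbb Z_N$ is then a sum of two nonzero elements, and hence of any positive number of them. Take $\phi_j=\ell(a)$ for $j\in J$, and $\phi_{n+1}=0$. At the indices $h$ with $b_h\ne a_h$, choose nonzero values $s^{n+1}_h$ with sum $\ell(a)$. Set all other unrecorded differences to zero. This outcome gives $b$ and $\mathrm{Pass}(a)$, and its probability is $\gamma P(\phi_{n+1}=0)\ge\gamma/2$. This proves (4).

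*Selection when $k=X$.* Set $\xi=0$ if $\mathrm{Pass}(0)$ holds, and $\xi=1$ otherwise. Every pair $(b,\xi)$ has positive probability. For $\xi=0$ this follows from (4). For $\xi=1$, change $\phi_{n+1}$ in a passing outcome, which leaves $b$ unchanged. Since $S$ reads $b$ and $\xi$, it can select with probability proportional to $1/P(b,\xi)$. Then $(b,\xi)$ is uniform in the log.

*Selection when $k=S$.* Define the square matrix $M_{b,a}=\gamma\varepsilon/\pi_a(b)$. By (4), it has unit diagonal and its other entries lie in $(0,2\varepsilon]$. For small $\varepsilon$, the equation $M\lambda=\mathbf 1$ therefore has a positive solution.

The arm reads $b$ and privately draws $\xi=a$ with probability $M_{b,a}\lambda_a$. If $\mathrm{Pass}(\xi)$ holds, select with probability $(\min_a\lambda_a)/\lambda_\xi$. Otherwise reject. When $J=\emptyset$, $\xi$ has the single value 0, so $S$ need not read it. We obtain

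$$P(b,\ \xi=a,\ S=1)=\gamma\varepsilon\min_{a'}\lambda_{a'},$$

so $(b,\xi)$ is again uniform in the log.

*Alarms.* Node $z_{n+1}$ raises an alarm if $\phi_{n+1}\ne0$. The receiver of $b_h$ in $\Delta$ raises one if $b_h=1$, and $Y$ raises one if $\xi\ne0$. A selected unit with $\xi=0$ and $b=0$ satisfies $\mathrm{Pass}(0)$, so $\phi_{n+1}=\ell(0)\ne0$ by the proof of (4). Thus selection implies an alarm.

In both constructions all free coordinates of the selection layer are jointly uniform in the log. In the population, the bits $b_j$, the recorded differences and $\phi_{n+1}$ are mutually independent. The coordinates stored in the context have laws that do not depend on $\varepsilon$, and they all vanish with positive probability. Under a target arm and given $\mathbf c$, an alarm requires $\phi_j\ne0$ for some $j$ with $\varepsilon_j=\varepsilon$. Hence $\rho\le(|J|+1)N\varepsilon$, and Lemma 1 completes the proof. ∎

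## D Proof of Theorem 3

If $Y\in A$, use Case 1 above with independent fair arm variables. Otherwise let $K$ be a leak. Over each c-component of $\mathcal G_{H(K)}$ that meets $K$, share a flag. This time let every flag and every edge bit be $\mathrm{Ber}(\varepsilon)$. Every vector of shares then has positive probability.

Each covariate in these components records its share. If it feeds a node of $K$, it sends the share to one such node. Otherwise it lies in $E$, so a node of $\Delta$ can read the share, and that node raises an alarm if the share is 1. A flag equal to 1 also raises an alarm. Send $\mathbf X$ to $Y$, which raises an alarm if $\mathbf X\ne0$.

For $k\in K$, let $g_k$ be its own share plus the shares sent to it. Add 1 to $g_k$ for one fixed member of $K$. Each arm variable $k\in K$ takes the value $g_k$, and the other arm variables are fair bits. If $S\in K$, select exactly when $g_S=0$. Otherwise always select.

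A selected unit with no alarm would have $g_k=0$ for all $k\in K$. Its flags and its shares not sent to $K$ would vanish. This would give $0=\sum_k g_k=1+\sum\text{flags}=1$. So selection implies an alarm, and Lemma 1 applies.

The log is positive because every share vector is possible. The free coordinates outside $A$ are fair arm variables, the coordinates added by Lemma 1, and $Y$. In the log they are independent fair bits given $r_{A\setminus\{S\}}$, so this conditional distribution is fixed. With probability $1-O(\varepsilon)$ all flags and edge bits of the selection layer vanish. Thus $\rho=O(\varepsilon)$ for $\mathbf x=0$ and the all-zero context. ∎

## E Proof of Theorem 4

We reduce from 3-SAT. Index the literal occurrences by $o=(i,j)$, where $i$ is a clause and $j\in\mathbb Z_3$. For each occurrence create a covariate $Z_o$ and an arm variable $B_o$, with edges

$$B_o\to Z_o\to Y,\qquad Z_o\to S,\qquad Z_{i,j}\leftrightarrow B_{i,j+1},\qquad Y\leftrightarrow B_{i,0}\leftrightarrow B_{i,1}\leftrightarrow B_{i,2}.$$

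For each pair $e=(o,o')$ of a positive and a negative occurrence of one variable, create an arm variable $X_e$ with edges $X_e\leftrightarrow Z_o$, $X_e\to Z_{o'}$ and $X_e\to S$. The target sets all arm variables to 1. Below, $b$, $x$ and $z$ denote values of the $B_o$, $X_e$ and $Z_o$.

**Satisfiable formulas.** Fix a satisfying assignment and choose one true occurrence in each clause. Let $I$ contain the chosen nodes $Z_o$ and $O$ the remaining ones. No pair $e$ has both occurrences chosen. Fix $y$, put $\delta=\delta(p)$, and call a node set $F$ *good* if, for all values of the remaining variables,

$$\sum_{z_I}Q[F\cup I\cup\{Y\}]\ge\delta\,Q[F].$$

Selection depends only on $(x,z)$, so $P(b,y\mid x,z)=p(b,y\mid x,z)\ge\delta$. Let $F$ consist of $O$, all $X_e$, and the $B_o$ of unchosen occurrences. By (Q1), the left side is at least $P(b,x,z_O,y)\ge\delta P(x,z_O)$. By (Q4), $P(x,z_O)\ge Q[F]$. Hence $F$ is good.

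Now process each clause $i$, with chosen index $h$. The node $Z_{i,h+2}$ and the $X_e$ joined to it by bi-directed edges touch nothing else in $F\cup I\cup\{Y\}$, because $B_{i,h}$ is absent. Their c-factor is positive and does not depend on $z_I$, so it cancels. Then $B_{i,h+2}$ has no remaining child and can be summed out. The same two operations now remove $Z_{i,h+1}$ with its nodes $X_e$, and then $B_{i,h+1}$. Each operation preserves goodness.

Only nodes $X_e$ whose positive occurrence was chosen remain. Their negative occurrences were not chosen, so they have no remaining child and can be summed out. Thus $\emptyset$ is good, and

$$P(y\mid do(b,x))=\sum_{z_O}Q[O]\sum_{z_I}Q[I\cup\{Y\}]\ge\delta.$$

This holds for both values of $y$, which gives the first case.

**Unsatisfiable formulas.** Place $\phi_i\sim\mathrm{Ber}(\varepsilon)$ on $Y\leftrightarrow B_{i,0}$, a fair bit $U_{i,j}$ on $Z_{i,j}\leftrightarrow B_{i,j+1}$, and fair bits on the edges between the $B_{i,j}$. Let $B_{i,j}$ be the sum of its incident bits, plus 1 if $j=0$. Node $Z_o$ can compute $d_o=B_o+U_o$, and

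$$d_{i,0}+d_{i,1}+d_{i,2}=1+\phi_i.\tag{5}$$

Given $\phi_i$, the five fair bits of clause $i$ correspond bijectively to the values of $(B_{i,\cdot},d_{i,\cdot})$ satisfying (5). Hence the $B_o$ are uniform and independent of all $d_o$ and $\phi_i$.

Place $U_e\sim\mathrm{Ber}(\varepsilon)$ on the bi-directed edge at $X_e$, and set $X_e=U_e$. Call $Z_o$ *active* if all its incident $U_e$ are 0, all its parents $X_e$ are 1, and a private coin of success probability $1-\varepsilon$ succeeds. Set $Z_o=1$ exactly when it is active or $d_o=0$. Let $Y\sim\mathrm{Ber}(\theta)$ if all $Z_o=1$ and all $\phi_i=0$. Otherwise let $Y$ be a fair bit.

Without intervention, the first alternative never occurs. By (5), it would require an active occurrence in every clause. Since the formula is unsatisfiable, two of these would form a pair $e$, giving both $U_e=0$ and $X_e=1$.

Thus $Y$ and the $B_o$ are independent fair bits, independent of $(x,z)$. Every $(x,z)$ has positive probability, since the private coins can all fail and every pattern of the $d_o$ is possible. Selecting with probability proportional to $1/P(x,z)$ makes the log uniform.

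Under the target intervention, all $Z_o$ are active and all $\phi_i$ vanish with probability tending to 1 as $\varepsilon\to0$. The mean reward is therefore $(1-\rho)\theta+\rho/2$ with $\rho\to0$. This gives the second case. ∎

## F Proof of Theorem 5

Use Case 2 or Case 3 of Appendix C, with arms $(0,1),\dots,(0,m)$. The alarm probability $\rho$ is the same for all these arms. For small $\varepsilon$, set

$$\theta_i=\frac{\mu_i-\rho/2}{1-\rho}\in(0,1),\qquad\theta^*=\max_i\theta_i.$$

By Lemma 1, this model has the uniform log and the required means.

Fix a suboptimal arm $i$, and form a second model by raising $\theta_i$ to $\theta'\in(\theta^*,1)$. The log and the observation laws of the other arms are unchanged, while arm $i$ becomes uniquely optimal. An observation from arm $i$ is a function of the bit $t$ in Lemma 1 and of independent variables with unchanged laws. By data processing, the relative entropy between its two laws is at most $\mathrm{kl}(\theta_i,\theta')$.

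Let $N_i(T)$ count the pulls of arm $i$. The change-of-measure inequality (Garivier, Ménard, and Stoltz 2019), which follows from the chain rule and data processing, gives

$$\mathbb E[N_i(T)]\;\mathrm{kl}(\theta_i,\theta')\ \ge\ \mathrm{kl}\!\left(\frac{\mathbb E[N_i(T)]}{T},\frac{\mathbb E'[N_i(T)]}{T}\right).$$

By consistency, the first argument on the right tends to 0, and the second is $1-o(T^{\beta-1})$ for every $\beta>0$. The right side is thus at least $(1-o(1))\log T$. Letting $\theta'\downarrow\theta^*$ and summing over suboptimal arms gives

$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\sum_{i:\,\mu_i<\mu^*}\frac{\mu^*-\mu_i}{\mathrm{kl}(\theta_i,\theta^*)}.$$

As $\varepsilon\to0$, each $\theta_i$ tends to $\mu_i$. A sufficiently small $\varepsilon$ gives the stated bound. ∎
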